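# Viscosity approximation for finitely many nonexpansive mappings in Banach spaces beyond Bauschke's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's cyclic viscosity scheme for $N\ge2$ nonexpansive mappings, with parameters $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\to0$. The space is reflexive, its norm is uniformly Gâteaux differentiable, and its weakly compact convex sets have the fixed point property. Jung assumed that the cyclic products coincide, that their fixed points are common fixed points, and that the iterates are asymptotically regular. We assume that the cyclic products have the same fixed point set, which may be larger than the common fixed point set $F$, and that every nonempty closed convex invariant set meets $F$. The second assumption follows from the first if $F\neq\emptyset$ and either the space is uniformly smooth or the mappings commute. We prove strong convergence without asymptotic regularity when $\alpha_{n+i}/\beta_n\to0$ for each $i\ge0$. When $N=2$ or $\beta_{n+1}/\beta_n$ is bounded, we also determine exactly the parameters for which all asymptotically regular iterates of all such families converge to the viscosity solution.

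## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $\Sigma_C$ is the set of contractions $f:C\to C$. The contraction constant of $f$ is denoted by $k\in(0,1)$. Given nonexpansive mappings $T_1,\dots,T_N:C\to C$, $N\ge2$, we extend the indices by $T_{n+N}=T_n$ and write
$$F=\bigcap_{i=1}^N \mathrm{Fix}(T_i),\qquad S_n=T_{n+N}\cdots T_{n+1}\quad(n\ge0).$$

The viscosity method $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ is due to Moudafi [10] in Hilbert spaces and to Xu [19] in uniformly smooth spaces. For constant $f$, Kim and Xu [8] inserted a Mann step with a vanishing parameter. Bauschke [2] treated cyclic iteration of finitely many mappings in a Hilbert space.

Jung [7] combined these procedures in the scheme
$$x_0\in C,\qquad y_n=\beta_nx_n+(1-\beta_n)T_{n+1}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\tag{IS}$$
where $\alpha_n,\beta_n\in(0,1)$ satisfy

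- **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(B1)** $\beta_n\to0$.

His assumption on the space was

- **(E)** $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and every nonempty weakly compact convex subset of $E$ has the fixed point property for nonexpansive mappings.

He proved that an asymptotically regular sequence generated by (IS) converges strongly to the unique solution $Q(f)$ of
$$q\in F,\qquad \langle q-f(q),J(q-p)\rangle\le0\quad(p\in F),\tag{1.1}$$
provided that $F\ne\emptyset$ and both of the following hold:

- **(i)** $S_0=S_1=\dots=S_{N-1}$;
- **(ii)** $F=\mathrm{Fix}(S_0)=\dots=\mathrm{Fix}(S_{N-1})$.

Condition (ii) is Bauschke's condition (see [2, 16]). It fails already for a nontrivial plane rotation and its inverse. The usual way around it is to average the mappings and use strict or uniform convexity of the norm; see, for instance, [9, 13]. For commuting mappings in spaces without such convexity, Ishikawa [6] and Suzuki [15] used different iterations on compact sets. Aleyner and Reich [1] treated semigroups under asymptotic regularity assumptions. For a single mapping, Suzuki [17] showed that a constant relaxation parameter makes (C1) sufficient.

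In this paper we show that the vanishing Mann step in (IS) can do the work of Bauschke's condition, with no strict convexity. We replace (i) and (ii) by

- **(P1)** $\mathrm{Fix}(S_0)=\dots=\mathrm{Fix}(S_{N-1})=:D$;
- **(P2)** every nonempty closed convex subset of $C$ that is invariant under all $T_i$ meets $F$.

Either one of (i) and (ii) implies (P1). Given (E), (P1) and $F\ne\emptyset$, condition (P2) is automatic if (ii) holds, if the mappings commute, if $N=2$, or if $E$ is uniformly smooth or strictly convex.

By an *interval* we mean a nonempty finite set of consecutive nonnegative integers. For a sequence $\{s_n\}$ and a finite set $I$, put $s(I)=\sum_{n\in I}s_n$. We use the following control conditions:

- **(R)** $\lim_n\alpha_{n+i}/\beta_n=0$ for each fixed $i\ge0$;
- **(W)** $\alpha(I_r)\to0$ whenever $I_r$ are intervals with $\min I_r\to\infty$ and $\sup_r\beta(I_r)<\infty$;
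- **(G)** $N=2$, or $\sup_n\beta_{n+1}/\beta_n<\infty$.

Assume (E), (P1), (P2), (C1) and (B1). Theorem 3.1 contains Jung's theorem and gives convergence in two further situations: under (R), with no asymptotic regularity assumption, and under (W) and (G), for asymptotically regular sequences. Theorem 3.2 shows that, given (G), condition (W) is also necessary for the latter statement.

The proof rests on smoothness. If the duality mapping along the iterates changes appreciably at step $n$, then the Mann step decreases the squared distance to a common fixed point by a multiple of $\beta_n$ (Lemma 2.3). If it is almost constant over many steps, then the iterates almost satisfy the inequality that identifies the limit (Proposition 3.2).

## 2. Preliminaries and Lemmas

In this section $E$ satisfies (E). The normalized duality mapping $J$ is then single valued, and it is uniformly norm-to-weak* continuous on bounded sets. We put $J_0(x)=J(x)/\|x\|$ for $x\ne0$.

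A sequence $\{x_n\}$ is *asymptotically regular* if $\|x_{n+N}-x_n\|\to0$. A *mean* is a positive linear functional $\Lambda$ on $\ell^\infty$ with $\Lambda(1)=1$. The space $E$ has *normal structure* if each bounded closed convex set $K$ with more than one point contains a point $y$ with $\sup_{w\in K}\|y-w\|<\operatorname{diam}K$. Uniformly smooth spaces have normal structure and satisfy (E); see [5].

The first two lemmas are standard. Lemma 2.2(1) is Šmulian's criterion [4].

**Lemma 2.1.** *For $x,y\in E$,*
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle .$$

**Lemma 2.2.** (1) *For $h\in E$ and $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. If $x\in E$ and $\xi,\xi'\in E^*$ have norm at most $1$, and $\langle x,\xi\rangle,\langle x,\xi'\rangle\ge1-\delta$, then $|\langle h,\xi-\xi'\rangle|\le\varepsilon$.*

(2) *If $\{v_m\}$ is bounded and $\Lambda$ is a mean, then $\psi(z)=\Lambda\|v_m-z\|^2$ is continuous, convex, coercive and Gâteaux differentiable, with $\langle h,\psi'(z)\rangle=-2\Lambda\langle h,J(v_m-z)\rangle$.*

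*Proof.* In (1) we may assume $\|x\|=1$. For $t>0$,
$$t|\langle h,\xi-\xi'\rangle|\le\|x+th\|+\|x-th\|-2+2\delta .$$
Choose first $t$, by uniform Gâteaux differentiability, and then $\delta$. The derivative in (2) is obtained from Lemma 2.1 and the uniform continuity of $J$. The other assertions are immediate. ∎

**Lemma 2.3.** *For $h\in E$ and $\varepsilon,\rho>0$ there is $\delta>0$ with the following property. If $\|x'\|\le\|x\|\le\rho$, $\beta\in[0,1]$, $y=\beta x+(1-\beta)x'$ and $|\langle h,Jy-Jx\rangle|\ge\varepsilon$, then*
$$\|y\|^2\le\|x\|^2-\delta\beta .$$

*Proof.* Choose $\lambda>0$ such that $|\langle h,J(x\pm\lambda h)-Jx\rangle|\le\varepsilon/2$ whenever $\|x\|\le\rho$. Changing the sign of $h$ if necessary, assume $\langle h,Jy-Jx\rangle\ge\varepsilon$. By Lemma 2.1, the function $\Delta(v)=\|v\|^2-\|y\|^2-2\langle v-y,Jy\rangle$ is nonnegative, and
$$0\le\Delta(x+\lambda h)\le\Delta(x)+2\lambda\langle h,J(x+\lambda h)-Jy\rangle\le\Delta(x)-\lambda\varepsilon .$$
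Consequently
$$\lambda\varepsilon\beta\le\beta\Delta(x)+(1-\beta)\Delta(x')=\beta\|x\|^2+(1-\beta)\|x'\|^2-\|y\|^2\le\|x\|^2-\|y\|^2 .\qquad∎$$

The next result goes back to Reich [12] and Takahashi and Ueda [18]. In this form it is a special case of Theorem J quoted in [7].

**Theorem A.** *Let $S:C\to C$ be nonexpansive with $\mathrm{Fix}(S)\ne\emptyset$. For $z\in C$, the solution of $z_t=tz+(1-t)Sz_t$ converges strongly to a point $Pz$ as $t\downarrow0$. The mapping $P$ is the sunny nonexpansive retraction onto $\mathrm{Fix}(S)$, and $Pz$ is the only point of $\mathrm{Fix}(S)$ such that*
$$\langle z-Pz,J(p-Pz)\rangle\le0\qquad(p\in\mathrm{Fix}(S)).$$

In particular, $P$ depends only on the set $\mathrm{Fix}(S)$. We also need a well-known consequence (cf. [14] and Step 4 in [7]).

**Lemma 2.4.** *In Theorem A, let $\{v_n\}\subset C$ be bounded with $\|v_n-Sv_n\|\to0$. Then $\limsup_n\big(\|v_n-Pz\|^2-\|v_n-z\|^2\big)\le0$ for each $z\in C$.*

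*Proof.* Lemma 2.1, applied to $v_n-z_t=(1-t)(v_n-Sz_t)+t(v_n-z)$, gives
$$2t\langle z-z_t,J(v_n-z_t)\rangle\le(1-t)^2\|v_n-Sz_t\|^2-(1-2t)\|v_n-z_t\|^2\le t^2\|v_n-z_t\|^2+o(1)$$
as $n\to\infty$. Divide by $2t$, let $n\to\infty$, and then let $t\downarrow0$. By the uniform continuity of $J$, $\limsup_n\langle z-Pz,J(v_n-Pz)\rangle\le0$. Now use Lemma 2.1 again. ∎

## 3. Main Results

A set is called *invariant* if every $T_i$ maps it into itself. Note that (P2) implies $F\ne\emptyset$. The proof of part (2) below is Bruck's argument [3].

**Lemma 3.1.** *Let $E$ satisfy* (E).

(1) *Under* (P1), *each $T_i$ is an isometry of $D$ onto $D$, and $T_i(O)=O$ for every invariant set $O\subset D$.*

(2) *Under* (P2), *there is a nonexpansive retraction $Q:C\to F$ such that*
$$\langle u-Qu,J(p-Qu)\rangle\le0\qquad(u\in C,\ p\in F).\tag{3.1}$$

*Proof.* (1) Since $S_iT_i=T_iS_{i-1}$, the set $D$ is invariant. The nonexpansive mapping $V_i=T_{i+N-1}\cdots T_{i+1}$ satisfies $V_iT_i=S_{i-1}$ and $T_iV_i=S_i$. It is therefore the inverse of $T_i$ on $D$, and it maps $O$ into $O$.

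(2) Let $\mathcal N$ be the set of nonexpansive self-mappings of $C$ that fix each point of $F$. It is convex, closed under composition, and compact for pointwise weak convergence. Write $g\preceq g'$ if $\|gx-gy\|\le\|g'x-g'y\|$ for all $x,y\in C$. The sets $\{g:g\preceq g'\}$ are closed. By compactness and Zorn's lemma, there is $R\in\mathcal N$ such that $g\preceq R$ implies $R\preceq g$.

For $x\in C$, the set $\{gRx:g\in\mathcal N\}$ is weakly compact, convex and invariant. Hence $gRx=p\in F$ for some $g\in\mathcal N$. Since $gR\preceq R$,
$$\|Rx-p\|=\|Rx-Rp\|\le\|gRx-gRp\|=0 .$$
Thus $\mathrm{Fix}(R)=F$, and we apply Theorem A to $R$. ∎

The next proposition uses classical arguments of Bruck and of Brodskii–Milman and Kirk (see [3, 5]).

**Proposition 3.1.** *Assume* (E), (P1) *and $F\ne\emptyset$. Then* (P2) *holds in each of the following cases:*

1. *$D=F$;*
2. *the mappings $T_i$ commute on $D$, which is always so when $N=2$;*
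3. *$E$ is strictly convex;*
4. *$E$ has normal structure, for instance $E$ is uniformly smooth.*

*Proof.* Let $K$ be nonempty, closed, convex and invariant. Intersecting it with a large ball centred at some $p_0\in F$, we may assume that it is weakly compact. Then $K\cap D=\mathrm{Fix}(S_0|_K)\ne\emptyset$, which settles case 1.

In case 2 put $F_0=K\cap D$ and $F_i=F_{i-1}\cap\mathrm{Fix}(T_i)$. By Theorem A, $F_0$ is a nonexpansive retract of $K$. Suppose that $R$ is a nonexpansive retraction of $K$ onto $F_{i-1}$. Since $T_i(F_{i-1})\subset F_{i-1}$, we have $F_i=\mathrm{Fix}(T_iR)$. So $F_i$ is again a nonempty nonexpansive retract of $K$. By induction, $K\cap F\supset F_N\ne\emptyset$.

In case 3 the unique point of $K$ nearest to $p_0$ is fixed by every $T_i$.

In case 4 we may assume, by Zorn's lemma, that $K$ is minimal. Put $O=K\cap D$ and suppose that $O$ has more than one point. By normal structure of $\overline{\mathrm{co}}\,O$, the set
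$$K'=\{y\in K:\|y-w\|\le\rho\ \text{ for all }w\in O\}$$
is nonempty for some $\rho<\operatorname{diam}O$. It is closed and convex, and it is invariant because $T_i(O)=O$. Hence $K'=K\supset O$, which contradicts the choice of $\rho$. So the invariant set $O$ is a single point, and this point lies in $F$. ∎

The following proposition takes the place of Bauschke's condition in the convergence proof.

**Proposition 3.2.** *Assume* (E), (P1) *and* (P2). *Let $u\in C$ and $q=Qu$. Let $\psi_0,\psi_1,\dots,\psi_N$ be continuous convex functions on $E$ such that $\psi_N=\psi_0$ and*
$$\psi_i(T_iz)\le\psi_{i-1}(z)\qquad(z\in C,\ 1\le i\le N).\tag{3.2}$$
*If all $\psi_i$ are Gâteaux differentiable at $q$ with the same derivative, then $\langle u-q,\psi_0'(q)\rangle\ge0$.*

*Proof.* By (3.2), the numbers $\psi_i(q)$ are equal. Put $\varphi=-\psi_0'(q)$, and suppose that $\langle u-q,\varphi\rangle>0$. We shall find $p\in F$ violating (3.1).

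STEP 1. *Normalization and choice of constants.* Let $\Gamma_0=\bigcup_{t>0}t(C-q)$ and let $\Gamma$ be its closure, a closed convex cone. On $\{h\in\Gamma:\|h\|\le1\}$ the functional $\varphi$ attains a positive maximum, at a unit vector $e$. Multiplying all $\psi_i$ by one positive constant, we may assume that this maximum is $1$. For $h\in\Gamma$ and $t>0$ we then have $1+t\langle h,\varphi\rangle\le\|e+th\|$. Letting $t\downarrow0$ gives
$$\langle h,\varphi\rangle\le\langle h,Je\rangle\qquad(h\in\Gamma).\tag{3.3}$$
In particular $a:=\langle u-q,Je\rangle>0$.

Let $\eta\in(0,1)$ be the number given by Lemma 2.2(1) for the vector $u-q$ and the tolerance $a/3$. Choose $e'\in\Gamma_0$ with $\|e'\|\le1$ and $\langle e',Je\rangle\ge1-\eta/3$. Let $\delta\in(0,\eta]$ be given by Lemma 2.2(1) for $e'$ and $\eta/3$.

STEP 2. *There is $z\in D\setminus\{q\}$ with $\langle z-q,\varphi\rangle\ge(1-\delta)\|z-q\|$.* Choose $h\in\Gamma_0$ with $\|h\|\le1$ and $\langle h,\varphi\rangle>1-\delta$. For small $t>0$ the set
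$$\{y\in C:\|y-q\|\le t,\ \ \psi_0(y)\le\psi_0(q)-(1-\delta)t\}$$
contains $q+th$. It is weakly compact and convex, and $S_0$ maps it into itself by (3.2). So it contains a point $z\in D$. By convexity,
$$\langle z-q,\varphi\rangle\ge\psi_0(q)-\psi_0(z)\ge(1-\delta)t,$$
which proves the claim.

STEP 3. *An invariant set.* Put $s=\|z-q\|$. Let $O$ consist of those $w\in D$ with $\|w-q\|=s$ for which there exists $h\in\Gamma$ satisfying
$$\|h\|\le1,\qquad\langle h,\varphi\rangle\ge1-\delta,\qquad\langle h,J_0(w-q)\rangle\ge1-\delta.\tag{3.4}$$
Then $z\in O$, with $h=(z-q)/s$. We claim that $O$ is invariant.

Let $w\in O$, let $h$ satisfy (3.4), and fix $i$. By Lemma 3.1, $T_iw\in D$ and $\|T_iw-q\|=s$. Choose $v_n\in C$ and $t_n\downarrow0$ with $(v_n-q)/t_n\to h$, and put
$$h_n=(T_iv_n-q)/t_n\in\Gamma .$$
Then $\limsup_n\|h_n\|\le1$. Convexity of $\psi_i$ and (3.2) give
$$\langle h_n,\varphi\rangle\ge\frac{\psi_i(q)-\psi_i(T_iv_n)}{t_n}\ge\frac{\psi_{i-1}(q)-\psi_{i-1}(v_n)}{t_n}\longrightarrow\langle h,\varphi\rangle .$$
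Here we used that both functions have derivative $-\varphi$ at $q$ and that $\psi_{i-1}$ is locally Lipschitz. In the same way,
$$\langle h_n,J_0(T_iw-q)\rangle\ge\frac{s-\|T_iw-T_iv_n\|}{t_n}\ge\frac{s-\|w-v_n\|}{t_n}\longrightarrow\langle h,J_0(w-q)\rangle .$$
Hence any weak cluster point of $\{h_n\}$ satisfies (3.4) for $T_iw$. This proves the claim, and Lemma 3.1 yields $T_i(O)=O$.

STEP 4. *The contradiction.* By (3.3), a vector $h$ as in (3.4) also satisfies $\langle h,Je\rangle\ge1-\delta$. The choice of $\delta$ and $\eta$ therefore gives
$$\langle e',J_0(w-q)\rangle\ge1-\tfrac{2\eta}3\quad(w\in O),\qquad\langle u-q,J_0(z-q)\rangle\ge\tfrac{2a}3 .\tag{3.5}$$
By the first inequality and uniform Gâteaux differentiability, for small $\tau>0$ the point $q+\tau e'$ belongs to
$$K=\{y\in C:\|y-q\|\le\tau,\ \ \|y-w\|\le s-(1-\eta)\tau\ \text{ for all }w\in O\}.$$
This set is closed and convex. It is invariant because $T_iq=q$ and $T_i(O)=O$. By (P2) it contains a point $p\in F$, and
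$$\langle p-q,J_0(z-q)\rangle\ge s-\|z-p\|\ge(1-\eta)\tau\ge(1-\eta)\|p-q\| .$$
In particular $p\ne q$. Both $J_0(z-q)$ and $J_0(p-q)$ are at least $1-\eta$ at the unit vector $(p-q)/\|p-q\|$. By the choice of $\eta$ and (3.5),
$$\langle u-q,J_0(p-q)\rangle\ge a/3>0,$$
contrary to (3.1). ∎

We come to the main theorem.

**Theorem 3.1.** *Let $E$ satisfy* (E), *let $C\subset E$ be nonempty, closed and convex, and let $T_1,\dots,T_N:C\to C$ be nonexpansive mappings satisfying* (P1) *and* (P2). *Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy* (C1) *and* (B1), *let $f\in\Sigma_C$, and let $\{x_n\}$ be generated by* (IS). *Suppose that one of the following holds:*

- (a) *$\{x_n\}$ is asymptotically regular and $D=F$;*
- (b) *$\{x_n\}$ is asymptotically regular, and* (W) *and* (G) *hold;*
- (c) *condition* (R) *holds.*

*Then $\{x_n\}$ converges strongly to the unique solution $Q(f)\in F$ of* (1.1).

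*Proof.* The letter $M$ denotes constants that may depend on the sequence and on fixed points of $C$ under consideration, but not on indices or on $\varepsilon$.

STEP 1. *Basic estimates.* For $q\in F$ we have $\|y_n-q\|\le\|x_n-q\|$. By induction,
$$\|x_n-q\|\le\max\Big\{\|x_0-q\|,\frac{\|f(q)-q\|}{1-k}\Big\}.$$
So all sequences in (IS) are bounded, and
$$\|x_{n+1}-y_n\|\le M\alpha_n,\qquad\|x_{n+1}-T_{n+1}x_n\|\le M(\alpha_n+\beta_n).\tag{3.6}$$
For a given $q\in F$ put $d_n=\|x_n-q\|^2-\|y_n-q\|^2\ge0$. Then
$$\big|\,\|x_{n+1}-q\|^2-\|x_n-q\|^2+d_n\big|\le M\alpha_n,\tag{3.7}$$
and summation gives
$$d(I)\le M(1+\alpha(I))\quad\text{for every interval }I.\tag{3.8}$$

For a nonempty finite set $H\subset E$ and $\eta>0$, call an index $m$ *$(H,\eta)$-flat* (relative to $q$) if
$$|\langle h,J(x_{m+1}-q)-J(x_m-q)\rangle|<\eta\qquad(h\in H).$$
If $m$ is large and not flat, then (3.6) gives $|\langle h,J(y_m-q)-J(x_m-q)\rangle|\ge\eta/2$ for some $h\in H$. By Lemma 2.3 there is $\delta=\delta(H,\eta)>0$ such that
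$$d_m\ge\delta\beta_m\quad\text{for all large }m\text{ that are not }(H,\eta)\text{-flat}.\tag{3.9}$$

STEP 2. *Let $u\in C$, $q=Qu$ and $\varepsilon>0$. There are $H$, $\eta$, $L\ge N$ and $n_0$ such that, if $n\ge n_0$ and $n,\dots,n+L-1$ are $(H,\eta)$-flat, then*
$$\|x_m-q\|^2\le\|x_m-u\|^2+\varepsilon\qquad(n\le m\le n+L).\tag{3.10}$$

Suppose not. Consider the directed set of pairs $\iota=(r,H)$, where $r\ge1$ is an integer and $H$ is a finite set containing $u-q$. Take $L=(r+1)N$, $\eta=1/(rL)$ and $n_0=r$. We obtain an interval $[n,n+L]$ with $n\ge r$ on which each sequence $\langle h,J(x_m-q)\rangle$, $h\in H$, oscillates by at most $1/r$, and at some index of which (3.10) fails. By Lemma 2.1,
$$\langle u-q,J(x_m-q)\rangle>\frac\varepsilon2-\frac1r$$
throughout this interval. Let $n_\iota$ be the least multiple of $N$ with $n_\iota\ge n$, so that $n_\iota+rN\le n+L$.

Take an ultrafilter $\mathcal V$ containing all tails of the directed set, and define
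$$\psi_i(z)=\lim_{\mathcal V}\frac1r\sum_{l=0}^{r-1}\|x_{n_\iota+lN+i}-z\|^2\qquad(0\le i\le N).$$
Then $\psi_N=\psi_0$, and (3.2) follows from (3.6), (C1) and (B1). By Lemma 2.2(2) and the oscillation bound, the derivatives $\psi_i'(q)$ coincide, and $\langle u-q,\psi_0'(q)\rangle\le-\varepsilon$. This contradicts Proposition 3.2.

STEP 3. Call a set $B$ of indices *thin* if $\alpha(B\cap I_r)\to0$ whenever $I_r$ are intervals with $\min I_r\to\infty$ and $\alpha(I_r)\le2$. We show that *for each $z\in C$ there is $q\in F$ such that all the sets*
$$B_\varepsilon=\{n:\|x_{n+1}-q\|^2>\|x_{n+1}-z\|^2+\varepsilon\},\qquad\varepsilon>0,$$
*are thin.*

Let $P$ be the sunny nonexpansive retraction onto $D$. By (3.6), $\|x_{n+N}-S_nx_n\|\to0$. In cases (a) and (b) it follows that $\|x_n-S_nx_n\|\to0$. Lemma 2.4, applied to each residue class modulo $N$, then gives
$$\|x_n-Pz\|^2\le\|x_n-z\|^2+o(1).\tag{3.11}$$

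*Case (a).* Take $q=Pz$. By (3.11), each $B_\varepsilon$ is finite.

*Case (b).* Put $u=Pz$ and $q=Qu$. Fix $\varepsilon>0$, take $H,\eta,L$ from Step 2, and let $\delta=\delta(H,\eta/N)$ be as in (3.9).

Conditions (W) and (C1) imply $\sum\beta_n=\infty$. Let $I_n=[n+1,n^+]$ be the shortest interval starting at $n+1$ with $\beta(I_n)\ge\varepsilon$, and put $\tilde I_n=[n,n^++L]$. By (B1) and (W),
$$\beta(\tilde I_n)\to\varepsilon,\qquad\alpha(\tilde I_n)\to0.\tag{3.12}$$

Let $\gamma_l=\min\{\beta_l,\dots,\beta_{l+N-2}\}$. By (G) there is $c>0$ with $\gamma_l\ge2c\beta_{l+N-2}$ for all $l$. Hence $\gamma(I_n)\ge c\varepsilon$ for large $n$. Put
$$\sigma=\min\{\varepsilon,\ c\delta\varepsilon/N\},\qquad B=\{n:d(\tilde I_n)\ge\sigma\}.$$

The set $B$ is thin. To see this, let $I$ be an interval with $\alpha(I)\le2$ and $\min I$ large. Let $n_1$ be the least element of $B\cap I$, let $n_2$ be the least element of $B\cap I$ beyond $\tilde I_{n_1}$, and so on. The intervals $\tilde I_{n_j}$ are disjoint, cover $B\cap I$, and lie in one interval whose $\alpha$-sum is at most $3$. By (3.8) there are at most $4M/\sigma$ of them. Thinness now follows from (3.12).

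Let $n\notin B$ be large. There is $l\in I_n$ such that $l,\dots,l+N-2$ are all $(H,\eta/N)$-flat. Indeed, otherwise (3.9) would give
$$N\,d(\tilde I_n)\ge\delta\gamma(I_n)\ge c\delta\varepsilon\ge N\sigma .$$
By asymptotic regularity, each of $x_l,\dots,x_{l+L}$ is within $o(1)$ of one of $x_l,\dots,x_{l+N-1}$. So for $h\in H$ the oscillation of $\langle h,J(x_m-q)\rangle$ on $[l,l+L]$ is at most $(N-1)\eta/N+o(1)<\eta$. Thus Step 2 applies to $[l,l+L]$.

Choose $m\in[l,l+L]$ with $m\equiv n+1\pmod N$. The product $T_m\cdots T_{n+2}$ is a power of $S_{n+1}$ (possibly the identity), so it fixes $u$. By (3.6) and (3.12),
$$\|x_m-u\|\le\|x_{n+1}-u\|+M\varepsilon+o(1).$$
Using in turn (3.7), (3.10), this estimate and (3.11), we obtain
$$\begin{aligned}\|x_{n+1}-q\|^2&\le\|x_m-q\|^2+\varepsilon+o(1)\\&\le\|x_m-u\|^2+2\varepsilon+o(1)\\&\le\|x_{n+1}-z\|^2+M\varepsilon+o(1).\end{aligned}$$
Hence $B_{(M+1)\varepsilon}\setminus B$ is finite. Since $M$ does not depend on $\varepsilon$, the assertion follows.

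*Case (c).* Put $u=z$ and $q=Qz$. Take $H,\eta,L$ from Step 2 and $\delta=\delta(H,\eta)$. For every large $n\in B_\varepsilon$, some $m\in[n+1-L,n]$ is not $(H,\eta)$-flat. By (3.9),
$$\alpha_n\le\sigma_n\beta_m\le\sigma_nd_m/\delta,\qquad\text{where }\ \sigma_n=\max_{0\le i<L}\frac{\alpha_n}{\beta_{n-i}}.$$
By (R), $\sigma_n\to0$. Each $m$ is used for at most $L$ values of $n$. So if $\alpha(I)\le2$ and $\min I$ is large, (3.8) gives
$$\alpha(B_\varepsilon\cap I)\le\frac{LM(3+L)}{\delta}\,\max_{n\in I}\sigma_n .$$
Thus $B_\varepsilon$ is thin.

STEP 4. *A mean adapted to the iteration.* Put $\theta=(1-k)/2$, fix a free ultrafilter $\mathcal U$ on the nonnegative integers, and define
$$w_{n,m}=\theta\alpha_m\prod_{m<l<n}(1-\theta\alpha_l),\qquad\Lambda(s)=\lim_{n,\mathcal U}\sum_{m<n}w_{n,m}s_m .$$
Since $\sum_{m<n}w_{n,m}=1-\prod_{l<n}(1-\theta\alpha_l)\to1$, the functional $\Lambda$ is a mean.

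It vanishes on the indicator of every thin set $B$. To see this, divide $[0,n-1]$ from right to left into intervals $I_{n,0},I_{n,1},\dots$ with $\alpha$-sums in $[1,2]$, the leftmost sum being allowed to be smaller. Then
$$\sum_{m\in B,\ m<n}w_{n,m}\le\sum_je^{-\theta j}\alpha(B\cap I_{n,j}).$$
For fixed $j$ we have $\min I_{n,j}\to\infty$ by (C1). So the right side tends to $0$ by dominated convergence.

We now use the minimization method of [18]. By Lemma 2.2(2) and reflexivity, $\Theta(z)=\Lambda\|x_{m+1}-z\|^2$ attains its minimum over $C$ at some $z$. The point $q\in F$ assigned to $z$ in Step 3 satisfies $\Theta(q)\le\Theta(z)$, so it is also a minimizer. Differentiating in the direction $f(q)-q$ gives
$$\Lambda\langle f(q)-q,J(x_{m+1}-q)\rangle\le0.\tag{3.13}$$

STEP 5. *Convergence.* For $p\in F$ put $b_m(p)=\|x_m-p\|^2$. Pairing the formula for $x_{m+1}-p$ with $J(x_{m+1}-p)$ gives
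$$b_{m+1}(p)\le\alpha_m\langle f(x_m)-p,J(x_{m+1}-p)\rangle+\tfrac12(1-\alpha_m)\big(b_m(p)+b_{m+1}(p)\big).$$
Equivalently, $b_{m+1}(p)\le(1-\theta\alpha_m)b_m(p)+\alpha_mg_m(p)$, where
$$g_m(p)=2\langle f(x_m)-p,J(x_{m+1}-p)\rangle-(1-\theta)b_m(p)-b_{m+1}(p).$$
Iterating this inequality, we get
$$\theta\lim_{n,\mathcal U}b_n(p)\le\Lambda g_m(p)\qquad(p\in F).\tag{3.14}$$

Since $f$ is a $k$-contraction,
$$g_m(q)\le2\langle f(q)-q,J(x_{m+1}-q)\rangle-\theta b_m(q)-2\theta b_{m+1}(q).$$
Together with (3.13) and (3.14), this shows that
$$\lim_{n,\mathcal U}\|x_n-q\|=0,\qquad\Lambda\|x_m-q\|^2=\Lambda\|x_{m+1}-q\|^2=0 .$$

For any $p\in F$, the bounded sequence $g_m(p)$ is a function of $(x_m,x_{m+1})$ that is continuous at $(q,q)$. Hence (3.14) becomes
$$\theta\|q-p\|^2\le2\langle f(q)-p,J(q-p)\rangle-(2-\theta)\|q-p\|^2,$$
which is (1.1). If $q$ and $q'$ both solve (1.1), adding the two inequalities gives $(1-k)\|q-q'\|^2\le0$. So $q=Q(f)$ does not depend on $\mathcal U$. Thus $x_n\to Q(f)$ along every free ultrafilter, and the whole sequence converges strongly. ∎

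Next we show that (W) is exactly the condition needed in case (b).

**Theorem 3.2.** *Let $N\ge2$, and let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy* (C1), (B1) *and* (G). *The following are equivalent.*

1. *Condition* (W) *holds.*
2. *For every $E$ satisfying* (E), *every $C$, every nonexpansive family $T_1,\dots,T_N$ satisfying* (P1) *and* (P2), *and every $f\in\Sigma_C$, each asymptotically regular sequence generated by* (IS) *converges strongly to $Q(f)$.*
3. *In the Euclidean plane $\mathbb C$, let $\omega=e^{i\pi/3}$, $T_1x=\omega x$, $T_2x=\bar\omega x$, and let $T_j$ be the identity for $2<j\le N$. Then the sequence* (IS) *with $f\equiv1$ and $x_0=1$ converges to $0$.*

*The implications $2\Rightarrow3\Rightarrow1$ do not require* (G).

*Proof.* The implication $1\Rightarrow2$ is Theorem 3.1(b).

For the family in 3, $F=\{0\}$ and every $S_n$ is the identity. So (P1) holds, (P2) follows from Proposition 3.1, and $\{x_n\}$ is asymptotically regular by (3.6). Hence $2\Rightarrow3$.

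Assume 3. Put $\omega_n=\omega$ if $n\equiv1\pmod N$, and $\omega_n=1$ otherwise. Then $T_{n+1}x/\omega_{n+1}=x/\omega_n$. Moreover,
$$x_{n+1}-T_{n+1}x_n=\alpha_n(1-T_{n+1}x_n)+(1-\alpha_n)\beta_n(x_n-T_{n+1}x_n).$$
Since $\operatorname{Re}(1/\omega_{n+1})\ge1/2$, the numbers $s_n=\operatorname{Re}(x_n/\omega_n)$ satisfy
$$s_{n+1}-s_n\ge\alpha_n\big(\tfrac12-|x_n|\big)-\beta_n|x_n-T_{n+1}x_n|.\tag{3.15}$$
Summing over an interval $I$ with $\min I$ large, we obtain
$$\tfrac14\alpha(I)\le2\big(1+\beta(I)\big)\sup_{n\ge\min I}|x_n| .$$
As $x_n\to0$, this implies (W). ∎

**Remark 3.1.** Suppose that $F\ne\emptyset$, that (C1) holds, and that
$$\sum|\alpha_{n+N}-\alpha_n|<\infty,\qquad\sum|\beta_{n+N}-\beta_n|<\infty.\tag{V}$$
Then $\{x_n\}$ is asymptotically regular, as in [7, Remark 3.2]. Indeed, boundedness and periodicity alone give
$$\|x_{n+N+1}-x_{n+1}\|\le\big(1-(1-k)\alpha_{n+N}\big)\|x_{n+N}-x_n\|+M\big(|\alpha_{n+N}-\alpha_n|+|\beta_{n+N}-\beta_n|\big).$$
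Nonincreasing sequences in $(0,1)$ satisfy both (V) and (G).

This leads to a statement with no hypothesis on the iterates.

**Corollary 3.1.** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F\ne\emptyset$. Suppose that either*

- *$E$ is uniformly smooth and* (P1) *holds (for instance,* (i) *holds), or*
- *$E$ satisfies* (E) *and the mappings commute.*

*Assume* (C1) *and* (B1), *together with either* (R) *or all of* (V), (G), (W). *Then for every $f\in\Sigma_C$ and $x_0\in C$ the sequence* (IS) *converges strongly to $Q(f)$.*

*For nonincreasing parameters satisfying* (C1) *and* (B1), *this conclusion holds for all such families if and only if* (W) *holds. For $\alpha_n=(n+2)^{-a}$ and $\beta_n=(n+2)^{-b}$, with $0<a\le1$ and $b>0$, the criterion is $b<a$.*

*Proof.* Combine Proposition 3.1, Theorem 3.1 and Remark 3.1. Necessity follows from Theorem 3.2, since the rotations used there commute. If $b<a$, then $\alpha_n/\beta_n\to0$, which implies (W). If $b\ge a$, then intervals with $1\le\alpha(I)\le2$ violate (W). ∎

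Condition (P1) cannot be omitted from Theorem 3.1, even in a uniformly smooth plane.

**Example 3.1.** Let $E=C=\mathbb R^2$, with unit ball the sum of the Euclidean unit disc and the segment $\{0\}\times[-1,1]$. Away from $0$ this norm has a locally Lipschitz derivative. Let $\varphi$ be the first coordinate functional. It has norm one, and it equals $1$ on the unit ball precisely on the segment joining $a=(1,-1)$ and $b=(1,1)$. Define
$$T_1y=(1-\|y-a\|)_+\,b,\qquad T_2y=(1-\|y-b\|)_+\,a .$$
These mappings are nonexpansive and fix $0$. Since $\|a-sb\|>1-s$ for $0<s\le1$, we have $\mathrm{Fix}(T_1)=F=\{0\}$. Every nonempty closed convex invariant set contains a fixed point of $T_1$, so (P2) holds.

Take $f\equiv a$, $\alpha_n=(n+2)^{-1}$ and $\beta_n=(n+2)^{-2/3}$. Both (b) and (c) of Theorem 3.1 hold. Suppose that $x_n\to0$. Put $e_n=x_n-T_nx_{n-1}$, so that $\sum\|e_n\|^2<\infty$ by (3.6). For even $n$ we have $x_n=s_na+e_n$ with $s_n\to0$. Hence, for large even $n$,
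$$\|a-x_n\|=\|(1-s_n)a-e_n\|\le1-\varphi(x_n)+M\|e_n\|^2 .$$
For odd $n$ the same holds with $b$ in place of $a$. Thus $\varphi(T_{n+1}x_n)\ge\varphi(x_n)-M\|e_n\|^2$, and
$$\varphi(x_{n+1})\ge\varphi(x_n)+\alpha_n\big(1-\varphi(x_n)\big)-M\|e_n\|^2$$
for all large $n$. This is incompatible with $x_n\to0$ and $\sum\alpha_n=\infty$.

**Remark 3.2.** (1) By Proposition 3.1, case (a) contains [7, Theorem 3.1] without condition (i). That case needs only a routine change in the known proof. The new content is in (b), (c) and Theorem 3.2. Already when (ii) holds, (c) applies to every $\{\alpha_n\}$ satisfying (C1), on taking $\beta_n=(\sup_{m\ge n}\alpha_m)^{1/2}$.

(2) Conditions (P1) and (P2) can hold when both (i) and (ii) fail. On $\mathbb C\times\mathbb R^2$ take $T_1(x,y)=(\omega x,P_1y)$ and $T_2(x,y)=(\bar\omega x,P_2y)$, where $P_1,P_2$ are the orthogonal projections onto two lines through $0$ at angle $\pi/4$. Then $D=\mathbb C\times\{0\}$ and $F=\{0\}$.

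(3) Condition (P2) is necessary for convergence to a point of $F$ for all $f$ and $x_0$. If $K$ is closed, convex and invariant, and $f\equiv x_0\in K$, then all iterates lie in $K$.

(4) For $N\ge3$, condition (G) cannot simply be deleted. In Theorem 3.2(3) take $\alpha_n=1/(n+2)$, with $\beta_n=\alpha_n^{1/2}$ when $T_{n+1}$ is the identity and $\beta_n=\alpha_n$ otherwise. Then (W) holds, but (3.15) excludes $x_n\to0$. We do not determine the exact condition for $N\ge3$ without (G).

(5) According to the recent preprint [11], the fixed point property in (E) follows from reflexivity. No proof above uses that result.
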